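# The Vulnerability of Nearest Neighbors to Adversarial Perturbation Can Vanish at Logarithmic Codimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—For regular data of intrinsic dimensionality $D$, the $k$-th nearest neighbor of a query becomes its nearest neighbor once the query moves a proportion of about $(\ln k)/D$ of the way toward it. We ask how large $D$ must be to force this effect for every distribution on $\mathbb R^d$, where $D$ is the local intrinsic dimensionality averaged over scales. The answer depends on the codimension $d-D$. For every distribution of bounded support, the expected proportion, averaged logarithmically over sample sizes, is $O((\ln k)/d+d-D)$. On the other hand, we construct self-similar distributions with $D=d-O(\ln d)$ for which, at most sample sizes and for most queries, every successful perturbation has nearly the full length of the distance to the target. This determines, up to a logarithmic factor, the codimension at which vulnerability ceases to be inevitable.**

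## I. Introduction

Amsaleg et al. [1] related adversarial perturbation to local intrinsic dimensionality (LID). In their model, a query moves toward its $k$-th nearest neighbor ($k$-NN) until that point becomes its 1-NN. The proportion of the distance required, in terms of expected ranks, is $1-k^{-1/\mathrm{ID}}$. They concluded that vulnerability is inevitable for large data sets of high intrinsic dimensionality, whatever their nature.

Their theorem assumes that LID exists throughout a neighborhood of the query and is continuous at the query. As we observe in Section II, this forces the LID to equal the representational dimension $d$. It is therefore natural to ask: *how many of the $d$ dimensions can be lost before the attack can fail?* For data uniform in a flat, the attack remains cheap as long as many dimensions are left. One might expect the same in general.

We show that losing $O(\ln d)$ dimensions is enough. Let $D$ be the LID averaged over scales, and average the outcome of the attack over the logarithm of the sample size.

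1. For every distribution of bounded support, the straight-line attack has mean relative cost $O((\ln k)/d+d-D)$, with an absolute constant (Theorem 3). No smoothness is assumed.
2. There are distributions with $D\ge d-O(\ln d)$ for which, with probability at least $0.99$, every successful perturbation has relative size at least $1-1/d$ (Theorem 7). This holds even if the attacker knows the whole sample and may move in any direction.

In the second result, a tiny part of the data supplies the neighbors of most queries. It is concentrated near the centers of intersections of random spheres, and it is arranged so that each neighbor after the first has a very small Voronoi cell.

Section II reviews the attack and the dimensional model. Sections III and IV prove the two results, and Section V discusses their scope.

## II. Background

### A. Adversarial perturbation

Let $\mu$ be a probability measure on $\mathbb R^d$ with bounded support. Draw a query $x$ and $n$ sample points independently from $\mu$. Let $z_1,z_2,\dots$ be the sample points in order of their distances $r_1\le r_2\le\cdots$ from $x$, with ties broken by independent uniform labels. For $k\ge2$, we consider two costs:

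- $\delta_{n,k}$ is the least $\delta\in[0,1]$ for which $x+\delta(z_k-x)$ lies in the closed Voronoi cell of $z_k$;
- $\delta^*_{n,k}$ is the distance from $x$ to that cell, divided by $r_k$.

Both are zero if $r_k=0$, and $\delta^*_{n,k}\le\delta_{n,k}\le1$. Neighbor statistics of fractal data can oscillate with $n$, so we use the logarithmic average
$$\langle a_n\rangle_N\triangleq\frac1{\ln N}\sum_{n=k}^N\frac{a_n}{n}.$$

The analysis of [1] was extended to retrieval in [2]. Furon [3] sharpened it for the problem in which the target moves and the query is fixed: the cost converges in law to $1-Y^{1/\mathrm{ID}}$, with $Y\sim\mathrm{Beta}(1,k-1)$. His transfer of this law to a moving query again appeals to the continuity of LID. These are the closest results to ours. Wang et al. [4] study the absolute robustness radius of nearest-neighbor classifiers. Khoury and Hadfield-Menell [5] identify high codimension as a cause of vulnerability for classifiers trained on manifolds. Neither concerns the relative cost of a change of rank.

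### B. Intrinsic dimensionality

Write $F_x(r)=\mu(B(x,r))$ for closed balls, and $V$ for the volume of the unit ball. When $F_x$ is smooth, its LID is $\mathrm{ID}_{F_x}(r)=rF_x'(r)/F_x(r)$, and $\mathrm{ID}^*_{F_x}$ is the limit as $r\to0$ [6]. The average of $\mathrm{ID}_{F_x}(t)$ over $\ln t\in[\ln r,0]$ is $\ln F_x(r)/\ln r+o(1)$. This ratio makes sense for every distribution.

*Definition 1:* The *mean LID* of $\mu$ is
$$D(\mu)\triangleq\liminf_{r\to0}\ \mathbb E_{x\sim\mu}\frac{\ln F_x(r)}{\ln r}.$$

This is the classical lower information dimension, and it is at most $d$. Whenever $\mathrm{ID}^*_{F_x}$ exists, it equals the local dimension $\lim_{r\to0}\ln F_x(r)/\ln r$.

The hypotheses of [1] require that every $z$ near $x$ lie in the support of $\mu$, that $\mathrm{ID}^*_{F_z}$ exist, and that it tend to $\mathrm{ID}^*_{F_x}$ as $z\to x$. By differentiation of measures [7], the local dimension is at least $d$ at Lebesgue-almost every such $z$, and at most $d$ at $\mu$-almost every such $z$. Points of both kinds accumulate at $x$, so $\mathrm{ID}^*_{F_x}=d$.

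We will use the following standard dimension formula.

*Theorem 1 (see [8]):* Let finitely many similarities $\psi_i$, with ratios $\rho_i<1$, map $[0,1]^d$ onto pairwise disjoint subsets of itself. Let $(p_i)$ be a probability vector, and let $\mu=\sum_i p_i\,\mu\circ\psi_i^{-1}$ be the associated self-similar measure. Its local dimension equals $h/\chi$ almost everywhere, where $h=-\sum p_i\ln p_i$ and $\chi=-\sum p_i\ln\rho_i$.

## III. Vulnerability at small codimension

We first bound the cost inside one cube in terms of the entropy deficit of the data there. We then sum over nested grids, in the manner of the local entropy averages of Hochman and Shmerkin [9].

### A. Perturbation and distribution

For $y=x+\delta(z-x)$ and any point $w$,
$$\|y-w\|^2-\|y-z\|^2=(1-\delta)\big(\|x-w\|^2-\|x-z\|^2\big)+\delta\|z-w\|^2 .$$
Thus $\delta_{n,k}$ depends only on $x,z_1,\dots,z_k$. If $\|z_k-z_i\|\ge r_k/2>0$ for all $i<k$, the identity gives $\delta_{n,k}\le4(1-r_1^2/r_k^2)$, and hence
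$$\delta_{n,k}\le 8\min\{1,\ln(r_k/r_1)\}.\tag{1}$$

Fix $x$. The *distributional rank* of a labeled sample point $X$ is the probability $U$ that an independent labeled point precedes it. It is uniform on $(0,1)$, and $\|X-x\|=q_x(U)$, where $q_x(u)=\min\{r:F_x(r)\ge u\}$.

Given that $z_k$ has distributional rank $u$, it has the law of $X$ given $U=u$. The $k-1$ closer points, taken in random order, are independent with the law of $X$ given $U<u$. That law is at most $\mu/u$. The conditional mean of $\delta_{n,k}$ therefore does not depend on $n$, and we denote it by $a(x,u)$.

The distributional rank of $z_k$ has density $n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}$. Dividing by $n$ and summing over $n\ge k$ gives exactly $1/u$. This rank is below $1/N$ with probability at most $n/N$. Consequently
$$\sum_{n=k}^N\frac{\mathbb E\delta_{n,k}}n\le1+\mathbb E\int_{1/N}^1a(x,u)\frac{du}u.\tag{2}$$

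*Lemma 2:* Let $d$ be sufficiently large, $b=d^2$, and $2\le k\le(3/2)^d$. Let the data have law $\nu$ on $[0,1)^d$. Let $f$ be the histogram density of $\nu$ on the grid of mesh $b^{-5}$, and put $\kappa=\int f\ln f$.

Call $x$ *interior* if its distance from the boundary of the cube exceeds $d^{-3}$. Put $\tilde a(x,u)=a(x,u)$ if $q_x(u)\le d^{-3}$, and $\tilde a(x,u)=1$ otherwise. Then, with an absolute implied constant,
$$\frac1{d\ln b}\,\mathbb E\left[\mathbb 1_{x\text{ interior}}\int_{b^{-3d}}^{b^{-2d}}\tilde a(x,u)\frac{du}u\right]=O\!\left(\frac{\ln k}d+\frac{\kappa}{\ln d}\right).$$

*Proof:* Draw $x\sim\nu$, draw $u$ independently with density $1/(ud\ln b)$ on the interval of integration, and draw the neighbors given $(x,u)$.

The function $f\ln f-f+1$ is nonnegative and has integral $\kappa$ over the cube. It is at least $\frac12f\ln M$ where $f>M\ge e^2$, and at least $\frac12(1-f)^2$ where $f\le1$. Let $g=(1-f)_+$ on the cube and $g=0$ outside. Then
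$$\nu\{f>M\}\le 2\kappa/\ln M,\qquad\|g\|_2^2\le2\kappa.\tag{3}$$

Grid cells have diameter $\alpha=d^{-19/2}$, so $(t+2\alpha)^d\le2t^d$ for $t\ge b^{-4}/2$. Let $\nu_M$ be the restriction of $\nu$ to $\{f\le M\}$. For such $t$ and every $w$,
$$\nu_M(B(w,t))\le2MVt^d,\qquad\int F_z(t)\,\nu_M(dz)\le2MVt^d.\tag{4}$$
The second inequality follows from the first by Fubini's theorem.

Set $H=d^{1/3}$, and define $s=s(u)$ by $Vs^d=Hu$. Since $(2/\sqrt d)^d\le V\le2^d$, we have $b^{-3}/2\le s\le d^{-3}$. We take $x$ interior and discard four events in turn.

*1) The density satisfies $f(x)>H$.* By (3), this has probability at most $6\kappa/\ln d$.

*2) The target distance satisfies $r_k<b^{-4}$.* Then $F_x(b^{-4})\ge u\ge b^{-3d}$. By (4) and Markov's inequality, the additional probability is at most $2HVb^{-d}\le1/d$.

*3) The target distance satisfies $r_k>s$.* Fix $u$. Let $E$ be the set of interior $x$ with $f(x)\le H$ and $F_x(s)<u$, and let $f_E$ be the histogram density of $\nu|_E$. Let $\mathcal A$ be the operator on $L^2(\mathbb R^d)$ that averages over balls of radius $s-2\alpha$. On every grid cell meeting $E$, we have $\mathcal Af\le2/H$, and hence $\mathcal Ag\ge1/2$.

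The operator $\mathcal A+I/d$ is positive semidefinite, by the classical lower bound on isotropic correlations [10]. To see this, take the $d+1$ vertices $v_j$ of a regular simplex of side $t$, and average $|\sum_je^{i\xi\cdot v_j}|^2\ge0$ over rotations. The Fourier transform of the uniform law on a sphere of radius $t$ is thus at least $-1/d$. A ball is a mixture of spheres.

The Cauchy–Schwarz inequality for $\mathcal A+I/d$, applied to $f_E$ and $g$, now gives
$$\tfrac14\nu(E)^2\le(2/H+H/d)\,\nu(E)\cdot4\kappa .$$
Thus $\nu(E)\le48\kappa/H$.

*4) Some $i<k$ satisfies $\|z_k-z_i\|<r_k/2$.* Divide the remaining values of $r_k$ into $O(d\ln b)$ shells $(te^{-1/d},t]$, with $b^{-4}\le t\le1$. Within a shell, $r_k\le s$ implies $u\ge Vt^d/(eH)$.

Given $x$, the law of $(u,z_k)$ is that of $(U,X)$ weighted by $1/(ud\ln b)$, and $X$ has law $\nu$. Integrating first over $x$ and using (4), we bound the contribution of the shell by
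$$\frac{2eH^2}{d\ln b}\int\min\Big\{1,\frac{ekHF_z(t/2)}{Vt^d}\Big\}\nu(dz).$$
By (3) and (4) with $M=(5/4)^d$, the integral is $O(\kappa/d+kH(5/8)^d)$. The sum over shells is $O(\kappa/H+1/d)$.

Outside these four events, $b^{-4}\le r_k\le d^{-3}$ and (1) applies. Write $r_1=q_x(uW)$, where $W$ is the minimum of $k-1$ independent uniform variables. The function $L(u)=\ln\max\{q_x(u),b^{-4}/e\}$ is nondecreasing, with total variation $O(\ln b)$. By (1), the cost is at most $8(L(u)-L(uW))$. Finally,
$$\int_0^1\big(L(u)-L(uW)\big)\frac{du}u\le O(\ln b)\ln(1/W),$$
and $\mathbb E\ln(1/W)\le1+\ln k$. This contributes $O((\ln k)/d)$, as required. □

### B. Asymptotic effects of perturbation

*Theorem 3:* There is an absolute constant $C$ such that, for every $d\ge1$, every $k\ge2$, and every probability measure $\mu$ on $\mathbb R^d$ with bounded support,
$$\limsup_{N\to\infty}\ \langle\mathbb E\,\delta_{n,k}\rangle_N\le C\left(\frac{\ln k}d+d-D(\mu)\right).$$

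*Proof:* Since $\delta_{n,k}\le1$, we may assume that $d$ and $k$ are as in Lemma 2. Terms written $O_\mu(1)$ are bounded independently of $N$.

Take nested grids of mesh $b^{-j}$, $j\ge0$, with a common uniformly random shift. Let $m_j$ be the mass of the $j$-th cell containing $x$, and put $h_j=\mathbb E\ln(1/m_j)$. Set
$$J=\lceil\ln N/(d\ln b)\rceil,\qquad\Gamma=dJ\ln b-h_J.$$
Since $m_J\le F_x(\sqrt d\,b^{-J})$, we have $\Gamma\le(d-D(\mu)+o(1))J\ln b$.

The intervals $I_j=[m_jb^{-3d},m_jb^{-2d}]$, $0\le j<J$, cover $[1/N,1]$ except for the following pieces, some of which may be empty. We measure their lengths by $du/u$.

- The piece $[m_0b^{-2d},1]$ has mean length $O_\mu(1)$.
- Each piece $[m_{j+1}b^{-2d},m_jb^{-3d}]$ has mean length at most $\mathbb E[m_j/(b^dm_{j+1})]\le1$.
- The piece $[1/N,m_Jb^{-2d}]$ has mean length at most $\mathbb E\ln_+(b^{dJ}m_J)\le\Gamma+\mathbb E[1/(b^{dJ}m_J)]\le\Gamma+O_\mu(1)$.

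On $I_j$, apply Lemma 2 to the normalized restriction of $\mu$ to the $j$-th cell, rescaled to the unit cube. If $x$ is interior and the rescaled neighbor distance is at most $d^{-3}$, the neighbors have the same law under both measures. For larger distances, the cost is at most $\tilde a=1$. By the random shift, $x$ fails to be interior with probability at most $2/d^2$.

The deficit $\kappa_j$ of this cell has mean $5d\ln b-(h_{j+5}-h_j)$. Since $h_j$ is nondecreasing, $\sum_{j<J}\mathbb E\kappa_j\le5\Gamma+O_\mu(1)$. The right side of (2) is therefore at most
$$O(d\ln b)\left(\frac{J\ln k}d+\frac{\Gamma_+}{\ln d}\right)+J+\Gamma+O_\mu(1).$$
Dividing by $\ln N\sim Jd\ln b$ and using $\ln b=2\ln d$ proves the claim. □

## IV. Robustness at logarithmic codimension

Points that are neighbors of many others are known as hubs [11]. The center of a sphere carrying data is a natural hub, but only at one distance. A query needs a new hub whenever its neighbor distance shrinks slightly, and a separate sphere for each would cost too many dimensions.

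We use intersections instead. Nearly orthogonal spheres of radii $R_i$ meet in a sphere whose radius satisfies $r^{-2}\approx\sum R_i^{-2}$. Subsets of $O(\ln d)$ spheres through the query can therefore supply all the distances needed within a constant factor of a given scale.

### A. Intersections of random spheres

In this section, asymptotic notation refers to $d\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$. Let $\omega=\omega(d)\to\infty$ with $\omega\le\ln d$. Choose an integer $m$ and real numbers $\tau,\sigma,K$ with
$$\ln d\ll m\ll\tau\ll\sigma\ll K\ll\omega\ln d,$$
where $\ll$ means that the ratio tends to zero. Put $s=\lfloor\log_2(d/m)\rfloor$ and $\varepsilon=1/\ln d$.

An *index* is a pair $i=(j,a)$ with *scale* $j\in\{1,\dots,m\}$ and $a\in\{1,2,3\}$. Define
$$R_i=(a2^j)^{-1/2},\qquad\gamma_i=e^K2^{-j/2}/\sqrt d,\qquad\varphi_i(r)=e^K2^{-j/2}/r.$$
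For each index, independently take a stationary Poisson process of spheres of radius $R_i$, with mean surface area $1/\gamma_i$ per unit volume.

A *tuple* $c$ of *type* $T$ consists of one sphere for each $i\in T$, such that these spheres meet in a $(d-|T|)$-dimensional sphere $\Sigma_c$. Let $o_c$ and $r_c$ be its center and radius. The Gram matrix $G_c$ of the unit normals is constant along $\Sigma_c$. Define
$$\lambda_c=(\det G_c)^{-1/2}\Big(\prod_{i\in T}\gamma_i\Big)\times\text{surface measure on }\Sigma_c .$$
For the empty tuple, $\lambda_c$ is Lebesgue measure. We write $|\cdot|$ for total mass.

For $1\le t\le3m$, the unit $(d-t)$-sphere has area $Vd^{t/2}e^{O(m)}$. Hence, for $T\neq\emptyset$ and $\det G_c\ge1/2$,
$$|\lambda_c|=\Phi_T(r_c)\,e^{O(m)},\qquad\text{where }\ \Phi_T(r)\triangleq Vr^d\prod_{i\in T}\varphi_i(r).\tag{5}$$

Let $y_i$ be independent and uniform on the spheres of radii $R_i$ about the origin. Fix a tuple $c$ of type $T$, and sum over its extensions $c'$ to a type $S\supseteq T$ by Poisson spheres. Identifying spheres with their centers, we have for $g\ge0$
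$$\mathbb E\sum_{c'}\int g(x',c')\,\lambda_{c'}(dx')=\int\mathbb E\,g\big(x',c\cup(x'+y_i)_{i\in S\setminus T}\big)\,\lambda_c(dx').\tag{6}$$
For one new index, this follows from Campbell's formula and the coarea formula, since $\sqrt{\det G_{c'}/\det G_c}$ is the length of the component of the new normal tangent to $\Sigma_c$. Iterating gives the general case.

The *bulk* $\beta$ is the sum of the $\lambda_c$ over tuples using all $3m$ indices, restricted to $[0,1]^d$. We study it by the standard method of size-biasing. Choose $x$ uniformly in the cube, and add the spheres centered at $x+y_i$ to the Poisson processes. By the Mecke equation [12] and the same coarea computation, the resulting configuration $\Pi$ and the point $x$ have joint law
$$\widehat{\mathbb P}(d\Pi,dx)=\mathbb P(d\Pi)\,\beta(dx).\tag{7}$$
Until a configuration is fixed, probabilities refer to $\widehat{\mathbb P}$.

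We call the added spheres, and tuples made from them, the query's *own*. We write $\lambda_T,\Sigma_T,r_T$ for the own tuple of type $T$. By Gram–Schmidt, the full own Gram matrix has $\mathbb E\det G=\prod_{t<3m}(1-t/d)\to1$. Its determinant is at most $1$ and at most each principal minor. Thus w.h.p. all own tuples have determinant at least $1/2$. Call this event $\mathcal G$.

*Lemma 4:* Let $x$ lie on a $p$-dimensional sphere of radius $R$, and let $0\le r'\le R$. Let $z$ be uniform on the concentric sphere of radius $\sqrt{R^2-r'^2}$ in the same affine span. If $r>0$ and $|r'^2/r^2-1|\ge\epsilon$ with $\epsilon\in[0,1]$, then
$$\Pr(\|x-z\|\le r)\le(r/R)^p\exp\!\big(-\tfrac18\epsilon^2p\min\{1,r^2/R^2\}\big).$$

*Proof:* If $r^2+r'^2>2R^2$, then $r'<r$ and $R^2<(1-\epsilon/2)r^2$, so the bound is at least $1$. Suppose instead that $r^2+r'^2\le2R^2$. The case $r'=R$ is immediate. For $r'<R$, the law of cosines shows that the event is empty or is a cap of angle $\phi\le\pi/2$, where
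$$\sin^2\phi=\frac{r^2}{R^2}\left(1-\frac{(r^2-r'^2)^2}{4r^2(R^2-r'^2)}\right).$$
Such a cap has probability $\frac12\Pr(\mathrm{Beta}(p/2,1/2)\le\sin^2\phi)\le\sin^p\phi$, which gives the bound. □

### B. Hubs at every level

For each integer $J\in[10\log_2d,\,m]$, let $\mathcal S_J$ consist of the $3^s\le d^{1.6}$ types that contain

- all three indices at each scale $j\le J-s$;
- exactly one index at each scale $J-s<j\le J$;
- no index at any scale $j>J$.

A *level of block $J$* is a number $\ell\in e^{(K/d)\mathbb Z}$ with $2.5e^{\varepsilon}2^J\le\ell^{-2}\le5e^{-\varepsilon}2^J$. All levels lie in $[2^{-m/2}/3,\,d^{-5}]$, and their total number is
$$(1-o(1))\,\frac{dm\ln2}{2K}.\tag{8}$$
The value $\Phi_S(\ell)$ is the same for all $S\in\mathcal S_J$, and we denote it by $\Phi_\ell$. It is less than $1$.

A *hub of level $\ell$* is a tuple $c$ with type in $\mathcal S_J$, center in the cube, and $|\ln(r_c/\ell)|\le\tau/d$. Let $\eta$ be the measure that puts mass $d^{-5}|\lambda_c|$ at $o_c$ for each hub $c$. On $\mathcal G$, an own hub of level $\ell$ has mass $\Phi_\ell e^{O(\tau)}$ by (5), and its center is at distance exactly $r_c$ from $x$.

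The next two lemmas hold uniformly over the levels $\ell$.

*Lemma 5:* W.h.p., $x$ has an own hub of level $\ell$.

*Proof:* Let $w_T$ be the shortest vector with $\langle w_T,y_i\rangle=1$ for all $i\in T$, and put $w_\emptyset=0$. Since $r_T$ is the distance from $x$ to the affine hull of the centers, $\|w_T\|=1/r_T$. If $y_i^\perp$ is the component of $y_i$ orthogonal to the vectors indexed by $T$, then
$$\|w_{T\cup\{i\}}\|^2=\|w_T\|^2+\frac{(1-\langle w_T,y_i\rangle)^2}{\|y_i^\perp\|^2}.\tag{9}$$

Start from $T=\emptyset$ and process the scales $j=J,J-1,\dots,J-s+1$. Before scale $j$, we maintain
$$v\triangleq2^{-j}(\ell^{-2}-\|w_T\|^2)\in[2.5,\,5.5].$$
Choose $a\in\{1,2,3\}$ with $v-a\in[1.5,2.5]$, and add $i=(j,a)$. The invariant persists if the increment in (9) is within $2^j/4$ of $a2^j$.

For this it suffices that $|\langle w_T,y_i\rangle|$ and $1-\|y_i^\perp\|^2/R_i^2$ both be at most $1/50$. The vector $y_i$ is independent of the earlier choices. By Markov's inequality, the step fails with probability $O((2^{J-j}+s)/d)$. These probabilities sum to $O(1/m+s^2/d)=o(1)$. If all steps succeed, $\ell^2\|w_T\|^2=1-O(m/d)$.

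Now add all indices of scale at most $J-s$. On $\mathcal G$, each increment is at most $4R_i^{-2}+4\xi_i^2\|w_T\|^2$, where $\xi_i$ is the cosine of the angle between $w_T$ and $y_i$. Here $\sum R_i^{-2}=O(m/d)\ell^{-2}$ and $\mathbb E\sum\xi_i^2\le3m/d$. The final type $S$ thus satisfies $\ell^2\|w_S\|^2=1+o(\tau/d)$ w.h.p.

Finally, $x$ is w.h.p. at distance at least $d^{-2}$ from the boundary, so the center lies in the cube. □

*Lemma 6:* Let $r=\ell e^{3\tau/d}$. W.h.p., the mass that $\beta+\eta$ gives to $B(x,r)$, excluding the own hubs of level $\ell$, is at most $\Phi_\ell e^{-K+O(\tau)}$.

*Proof:* Condition on $x$ and the own spheres, and assume $\mathcal G$. Classify the contributing tuples by their type $S'$ and by the set $T\subseteq S'$ of indices at which they use own spheres. There are $e^{O(m)}$ classes. By Markov's inequality, it suffices to prove the bound for the expected mass of each class.

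Apply (6) to a class with $T\ne\emptyset$. A hub of radius $r'$ in this class has its center in the affine span of $\Sigma_T$, at distance $\sqrt{r_T^2-r'^2}$ from the center of $\Sigma_T$. Once we drop the requirement that it lie in the cube, its direction is uniform given $r'$, by rotational symmetry. Bulk points correspond to $r'=0$.

Lemma 4 with $p=d-|T|$ and $\epsilon=0$, together with (5), bounds the expected mass of the class in $B(x,r)$ by
$$\Phi_T(r)\,e^{O(m)}.\tag{10}$$
For $T=\emptyset$, this holds by translation invariance. Note that $\varphi_i(r)\ge e^K$ at all scales $j\le J$. There are three cases.

*1) $S'\in\mathcal S_J$ and $T=S'$.* These are own hubs of the same block. Those of level greater than $\ell$ lie outside the ball. Those of smaller level have radius at most $\ell e^{(\tau-K)/d}$, and so have mass at most $\Phi_\ell e^{-K+O(\tau)}$ by (5).

*2) $S'\in\mathcal S_J$ and $T\ne S'$.* Then $\Phi_T(r)\le e^{-K}\Phi_{S'}(r)$, and (10) suffices.

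*3) The class belongs to the bulk or to another block.* Then $|r'^2/r^2-1|\ge\varepsilon$. Suppose first that $T$ contains an index $i$ of scale greater than $J-3s/4$. Since $r_T\le R_i$, we have $r^2/r_T^2\ge d^{-3/4}/5$. Lemma 4 improves (10) by a factor $\exp(-d^{1/5})$. This outweighs the ratio $\Phi_T(r)/\Phi_\ell=e^{O(mK)}$.

Otherwise, $T$ has at most $3s/4$ indices of scale greater than $J-s$, and each has $\varphi_i(r)\le de^K$. Any $S\in\mathcal S_J$ has $s$ indices of scale greater than $J-s$ and contains all indices of smaller scale. Therefore
$$\Phi_T(r)/\Phi_S(r)\le(de^K)^{3s/4}e^{-Ks}\le e^{-K}.\qquad\square$$

We also need bounds on total mass and on concentration. On $\mathcal G$, (5) gives $\sum_{T\ne\emptyset}|\lambda_T|\le Ve^{O(mK)}=o(1)$. By (6), the conditional means of $|\beta|$ and $|\eta|$ are then at most $2$ and $2m3^sd^{-5}$. By (7), $\widehat{\mathbb P}(|\beta|<1/d)\le1/d$. Hence w.h.p.
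$$1/d\le|\beta|\le d,\qquad|\eta|\le d^{-3}.\tag{11}$$

Put $\Delta=2^{-m/2}d^{-2}$, and divide the cube into cells of side $\rho=1/\lceil d^8/\Delta\rceil$. Then $\ln(1/\rho)=(1+o(1))\,m\ln2/2$.

A $(d-t)$-sphere has area at most $2\binom dt\rho^{d-t}$ within a cell. Indeed, area is bounded by the sum of the projections onto coordinate $(d-t)$-planes, counted with multiplicity, and the multiplicity is at most $2$ almost everywhere. On $\mathcal G$, every $\lambda_T$ therefore gives a cell mass at most $\rho^de^{O(mK)}$. By (6) and Markov's inequality, there is an absolute constant $C_0$ such that w.h.p.
$$\beta(\text{cell containing }x)\le\rho^de^{C_0mK}.\tag{12}$$

### C. A distribution that resists the attack

*Theorem 7:* For every $\theta>0$ there is a constant $A$ with the following property. For all sufficiently large $d$, there is a self-similar probability measure $\mu$ on $[0,1]^d$ such that:

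1. the local dimension exists, is constant, and is at least $d-A\ln d$ almost everywhere, so that $D(\mu)\ge d-A\ln d$;
2. for every $2\le k\le d$,
$$\liminf_{N\to\infty}\ \big\langle\Pr(\delta^*_{n,k}\ge1-1/d)\big\rangle_N\ge1-\theta.$$

*Proof:* We prove this with $\omega$ in place of $A$ and $o(1)$ in place of $\theta$. That suffices: if the theorem failed with $A=1,2,\dots$ at dimensions $d_1<d_2<\cdots$, any $\omega\to\infty$ with $\omega(d_A)\le A$ would give a contradiction.

*Choice of a configuration.* For each hub $c$, choose $2d$ *anchors*, independently and uniformly in the balls $B(o_c\pm\Delta e_i,\Delta/d)$, where $e_1,\dots,e_d$ is the standard basis. Split the mass of the hub equally among its anchors, and discard anchors outside the cube.

The distance from $x$ to an anchor has density at most $d^2/\Delta$, the ratio of surface area to volume of its ball. The own hubs of a level have $O(d^{2.6})$ anchors in all. Their distances from $x$ thus differ pairwise by more than $4\rho\sqrt d$, except with probability $O(d^{7.7}\rho/\Delta)=o(1)$.

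Call $x$ *good for $\ell$* if this separation holds, the conclusions of Lemmas 5 and 6 hold, $\mathcal G$ and (12) hold, and $x$ is at distance at least $d^{-2}$ from the boundary. By (7), the law of $x$ given the configuration is $\beta/|\beta|$. We can therefore fix spheres and anchors satisfying (11) for which the $\beta$-proportion of good points, averaged over the levels, is $1-o(1)$.

*The measure.* In each cell, place a concentric closed cube of side $(1-1/d)\rho$, called its *core*. In the open margin around the core, place $d$ disjoint *rows*. Row $i$ consists of $Q=\lceil e^{3K}\rceil$ closed cubes of side $\rho e^{-5K}$, with centers spaced $\rho e^{-4K}$ apart in direction $e_i$. The rows fit because $e^K$ exceeds every power of $d$.

Give each core the $\beta$-mass of its cell if that mass satisfies (12), and zero otherwise. This retains a proportion $1-o(1)$ of $\beta$. Spread the mass of each anchor of direction $\pm e_i$ equally over row $i$ of its cell. Normalize the masses to obtain a probability vector; by (11), the normalizing factor lies in $[1/(2d),2d]$. Let $\mu$ be the self-similar measure generated by the homotheties from $[0,1]^d$ onto these cubes.

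The rows have total probability $O(d^{-2})$. In the notation of Theorem 1,
$$h\ge(1-O(d^{-2}))\big(d\ln(1/\rho)-O(mK)\big),\qquad\chi=\ln(1/\rho)+O(1/d).$$
The local dimension is thus $h/\chi\ge d-O(K)$. With Fatou's lemma, this proves the first assertion.

*The neighbors.* We can couple a query $\tilde x\sim\mu$ with $x\sim\beta/|\beta|$ so that w.h.p. they share a cell. Each sample point likewise has an origin in $\beta+\eta$, and lies within $2\Delta$ of it. Suppose that $x$ is good for $\ell$ and that
$$e^\sigma\le n\Phi_\ell\le e^{K-\sigma}.\tag{13}$$
Then the following hold w.h.p.

- Every anchor of an own hub of level $\ell$ supplies at least $d$ sample points, since its binomial count has mean at least $e^{\sigma-O(\tau)}$.
- No two points supplied by these anchors lie in the same small cube. Their expected number is at most $e^K$, so the expected number of such pairs is at most $e^{2K}/Q$.
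- No other sample point originates in $B(x,\ell e^{3\tau/d})$. By Lemma 6, the expected number is at most $e^{-\sigma+O(\tau)}$.

The own hubs are within $\ell e^{\tau/d}$ of $x$, and $\Delta\le3\ell/d^2$, so they supply the nearest neighbors of $\tilde x$. By the separation of anchor distances, $z_1,\dots,z_k$ all come from the anchor nearest to $x$. In particular, $|\ln(r_k/\ell)|\le2\tau/d$.

*The Voronoi cell.* Let $o$ be the center of the hub of this anchor. After permuting and reflecting coordinates, assume that the anchor has direction $+e_1$. The anchor of direction $\pm e_i$ has squared distance
$$\|x-o\|^2\mp2\Delta(x-o)_i+O(\Delta\ell/d)$$
from $x$. By minimality,
$$(x-o)_1\ge\|x-o\|_\infty-O(\ell/d)\ge\ell/(2\sqrt d).$$

Since $z_1$ and $z_k$ lie in different cubes of one row, the unit vector $v=(z_1-z_k)/\|z_1-z_k\|$ equals $\pm e_1+O(\sqrt d\,e^{-K})$. We have $\langle\tilde x-(z_1+z_k)/2,v\rangle\ge0$, so the last display forces the positive sign.

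Translate $o$ to the origin and rescale so that $\Delta=1$. There is a sample point within $2/d$ of each $\pm e_i$, and $z_1,z_k$ are within $2/d$ of $e_1$. Let $y$ lie in the Voronoi cell of $z_k$. Comparing $z_k$ with the points near $\pm e_i$ gives
$$\|y\|_\infty-y_1\le1+4\|y\|/d.$$
Comparing $z_k$ with $z_1$ gives $\langle y,v\rangle\le2$, and so $y_1\le2+\|y\|/d$. Adding these inequalities and using $\|y\|\le\sqrt d\,\|y\|_\infty$ yields $\|y\|\le6\sqrt d$.

In the original units, the whole cell lies within $7\sqrt d\,\Delta=O(\ell d^{-3/2})$ of $z_k$. Hence $\delta^*_{n,k}\ge1-1/d$.

*Counting sample sizes.* Consider a cube $C$ of generation $g$ in the self-similar construction, with mass $p_C$. Conditionally on the query lying in $C$, the same argument applies after rescaling, with $np_C$ in place of $n$ in (13). Sample points outside $C$ cannot be among the $k$ neighbors, because good points are far from its boundary.

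For fixed $n$, the events so obtained are disjoint for distinct pairs $(g,\ell)$, since they confine $r_k$ to disjoint ranges. Indeed, distinct levels differ by a factor of at least $e^{K/d}$, and each generation contracts by a factor of at most $\rho\le2^{-m/2}d^{-10}$.

For each $C$ and $\ell$, the sum of $1/n$ over the admissible sample sizes is $(1-o(1))K$. All of them are at most $N$ if $\ln(1/p_C)\le\ln N-O_d(1)$. By the law of large numbers, the number of generations in which the cube of the query satisfies this inequality is almost surely asymptotic to $(\ln N)/h$ as $N\to\infty$. By Fatou's lemma and (8),
$$\liminf_{N\to\infty}\big\langle\Pr(\delta^*_{n,k}\ge1-1/d)\big\rangle_N\ge(1-o(1))\,\frac{dm\ln2}{2h}.$$
Since $h\le d\chi=(1+o(1))\,dm\ln2/2$, the right side is at least $1-o(1)$, as required. □

## V. Conclusion

When LID is averaged over scales, a high value does not by itself imply that neighbor ranks are easy to subvert. Codimension $o(1)$ makes the attack of [1] cheap for every distribution of bounded support, provided that $\ln k=o(d)$. Codimension $O(\ln d)$ already allows distributions for which the best attack is barely shorter than replacing the query by the target. Neighbor distances do not reveal this robustness: in our construction $r_1/r_k$ is extremely close to $1$, which the distance-based analyses of [1]–[3] associate with great vulnerability.

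These results concern the targeted rank attack and very large samples. They do not show that a classifier is robust to untargeted attacks. The distributions of Theorem 7 have a local dimension almost everywhere, but we do not claim that they have the stronger limit $\mathrm{ID}^*$.

Theorems 3 and 7 place the least codimension permitting this robustness between a positive constant and $O(\ln d)$. Whether bounded codimension suffices remains open.

## References

[1] L. Amsaleg, J. Bailey, D. Barbe, S. Erfani, M. E. Houle, V. Nguyen, and M. Radovanović, "The vulnerability of learning to adversarial perturbation increases with intrinsic dimensionality," in *WIFS*, 2017.

[2] L. Amsaleg, J. Bailey, A. Barbe, S. M. Erfani, T. Furon, M. E. Houle, M. Radovanović, and X. V. Nguyen, "High intrinsic dimensionality facilitates adversarial attack: Theoretical evidence," *IEEE TIFS*, vol. 16, 2021.

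[3] T. Furon, "An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood," arXiv:2010.00990, 2020.

[4] Y. Wang, S. Jha, and K. Chaudhuri, "Analyzing the robustness of nearest neighbors to adversarial examples," in *ICML*, 2018.

[5] M. Khoury and D. Hadfield-Menell, "On the geometry of adversarial examples," arXiv:1811.00525, 2018.

[6] M. E. Houle, "Dimensionality, discriminability, density & distance distributions," in *ICDMW*, 2013.

[7] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[8] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[9] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Annals of Mathematics*, vol. 175, 2012.

[10] B. Matérn, *Spatial Variation*, 2nd ed. Springer, 1986.

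[11] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *JMLR*, vol. 11, 2010.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
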